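# Natural selection reaches perfect mutual intelligibility when signals are unlimited

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a population of linguistic agents who reproduce according to how well they communicate. With finitely many signals, such a population is known to end in a defective language from a set of initial states of positive measure. We show that this conclusion is reversed when the signals form a countably infinite set, as sentences do. No mutation, drift or invention of signals is needed, and hearers may start with no ability to tell signals apart. (1) For finitely many meanings whose frequencies avoid a finite union of hyperplanes, every initial state in which all signals occur leads to a finite vocabulary that expresses every meaning. (2) With probability one this vocabulary is unambiguous, so mutual intelligibility tends to 1. (3) For any countable set of at least three meanings, perfect intelligibility is the topologically generic outcome if and only if there are infinitely many signals and no two meanings are equally frequent. We also give almost sure results for infinitely many meanings. Thus selection alone can build an infinitely expressive language from chance-level communication.

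*Keywords:* Linguistic agents; Mutual intelligibility; Language evolution; Signaling games; Replicator dynamics; Infinite languages

## 1. Introduction

Consider a large population of agents who need to tell each other about events in a shared world. At first, hearers interpret every signal by the same guess. Agents who happen to communicate better leave more offspring, or attract more imitators. Three questions arise:

- Does the population settle on a language?
- Does that language express every meaning, and does it do so without ambiguity?
- Can this happen when there are infinitely many things to say?

Komarova and Niyogi [13] developed a framework with two features that turn out to be decisive. Signals and meanings may form countably infinite sets, and meanings occur according to an arbitrary distribution $\sigma$. Their evolutionary analysis classifies stable states of finite games. It finds that unequal frequencies make homonyms unstable, which leaves one source of inefficiency. They call it *poverty*: some meanings are not expressed at all.

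In this paper we follow the dynamics in the infinite setting. An infinite supply of signals removes poverty, unequal frequencies remove ambiguity, and each of the two is needed.

### 1.1. Signal repertoires in animal, human and machine communication

A fixed finite repertoire is a reasonable model of alarm calls. Human words and sentences, like messages between machines, are strings of unbounded length. The distinction matters because there is no uniform distribution on an infinite set. All but finitely many signals are very rare, and selection on the interpretation of a rare signal is weak. Such signals remain available to meanings that lose the competition for the common ones.

It does not follow at once that these meanings succeed. The winners might take over the rare signals too. The losers might move to ever rarer signals without establishing any of them. Finally, there are ambiguous equilibria that no unused signal can invade. We have to exclude all three possibilities.

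### 1.2. Main results and their relation to earlier work

#### 1.2.1. Does selection produce a perfect language?

The game goes back to Lewis [14] and Hurford [9]. Its equilibria were classified in [13,17,21], and the replicator dynamics is the standard model of selection in it. With two signals and two equally frequent meanings, almost every population reaches perfect communication. With unequal frequencies, or in larger games, inefficient states attract sets of positive measure, as shown by Huttegger [10] and Pawlowitsch [17]; see also [11]. Urn learning can fail as well [8].

Positive results have been sought by adding other forces, such as mutation [7] or the randomness of finite populations [3,16]. Closest in spirit to our work are the simulations of Alexander, Skyrms and Zabell [1], where reinforcement learners avoid inefficient states by inventing signals. That spare messages can destabilize an equilibrium is an older idea [18,20]. Recent convergence theorems give neighborhoods of attraction in finite games [5,19], or treat infinite strategy sets under dissipativity assumptions [2].

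We leave the replicator dynamics unchanged and prove the following for infinitely many signals, finitely many meanings, and $\sigma$ outside finitely many hyperplanes (Theorem 3.1).

- From *every* initial state with uninformed hearers in which all signals occur, the population converges to a finite vocabulary, and no meaning is lost.
- From *almost every* such state, mutual intelligibility tends to 1, and the rate of misunderstanding has a finite integral over all time.

In contrast, for any finite number of signals, an open set of these initial states leads to a language with a single meaning (Lemma 4.2).

#### 1.2.2. Infinitely many meanings

For a countable set of at least three meanings we obtain an exact criterion (Theorem 4.1).

- If there are infinitely many signals and the frequencies are pairwise distinct, a dense $G_\delta$ set of initial speaker behaviors leads to perfect intelligibility. In every other case there is an open set that does not.

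Section 3.2 adds almost sure statements. To our knowledge these are the first global convergence results for selection on infinite languages.

#### 1.2.3. Methods

The main new tool is a least squares estimate of the success rates of the meanings. Its total variation is bounded by a multiple of the gain in fitness, independently of the number of signals (Lemma 3.2). A comparison argument then confines the population to a finite vocabulary (Lemma 3.3).

The remaining steps adapt known ideas. The use of relative entropy to prove convergence is due to Losert and Akin [15]. Detecting instability through a trace follows Kleinberg, Piliouras and Tardos [12]. To work in infinite dimensions while randomizing only the speakers, we use the Hamiltonian structure of the equations [6] and a monotone quadratic form in the manner of Wojtkowski [22].

Section 2 sets up the model. Section 3 proves the almost sure results, and Section 4 proves the criterion. Section 5 concludes. The instability argument is in Appendix A.

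## 2. Selection for communicability

### 2.1. Basic notions

Let $\mathcal S$ and $\mathcal M$ be countable sets of signals and meanings, numbered $1,2,\dots$. Meaning $m$ has frequency $\sigma_m>0$, and $\sum_m\sigma_m=1$. A population is described by two matrices, $P=(p_{sm})$ and $Q=(q_{sm})$. Here $p_{sm}$ is the proportion of agents who express $m$ by $s$, and $q_{sm}$ is the proportion who interpret $s$ as $m$. The columns of $P$ and the rows of $Q$ sum to one. Put

$$u_m=\sum_s p_{sm}q_{sm},\qquad v_s=\sum_m\sigma_mp_{sm}q_{sm},\qquad F=\sum_m\sigma_mu_m=\sum_sv_s .$$

We call $u_m$ the *success rate* of $m$. The number $F$ is the mutual intelligibility, or communicability, of [13], averaged over pairs of agents. Selection acts by the replicator equations

$$\dot p_{sm}=\sigma_mp_{sm}(q_{sm}-u_m),\qquad \dot q_{sm}=q_{sm}(\sigma_mp_{sm}-v_s). \tag{1}$$

Write $P(0)=a$ and $Q(0)=b$. An equivalent form of (1) is

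$$p_{sm}=\frac{a_{sm}e^{\sigma_mx_{sm}}}{\sum_ra_{rm}e^{\sigma_mx_{rm}}},\qquad q_{sm}=\frac{b_{sm}e^{y_{sm}}}{\sum_kb_{sk}e^{y_{sk}}},\qquad \dot x_{sm}=q_{sm},\qquad \dot y_{sm}=\sigma_mp_{sm}, \tag{2}$$

with $x(0)=y(0)=0$. Thus $y_{sm}$ is the accumulated use of $s$ for $m$. It is nondecreasing, and $\sum_{s,m}y_{sm}(t)=t$.

**Remarks.**

1. An individual is a pair of maps $e:\mathcal M\to\mathcal S$ and $d:\mathcal S\to\mathcal M$. Its communicability with the population is $\frac12\sum_m\sigma_mq_{e(m)m}+\frac12\sum_s\sigma_{d(s)}p_{s\,d(s)}$. We assume that the traits $e(m)$ and $d(s)$ are initially independent. The payoff is additive, so replicator dynamics on individuals keeps them independent. It reduces exactly to (1), up to a factor of 2 in time.
2. We do not require production and comprehension to come from a common measure, as [13] does. This property will emerge in the limit.
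3. Multiplying all $\sigma_m$ by a constant only rescales time. We use this when restricting to a subset of the meanings.

**Lemma 2.1.** *System (2) has a unique solution for all $t\ge0$, with the following properties.*

(i) *$F(t)$ depends continuously on $(a,b)$ in the metric $\sum_m\sigma_m\|a_{\cdot m}-a'_{\cdot m}\|_1+\sup_s\|b_{s\cdot}-b'_{s\cdot}\|_1$.*

(ii) *$\dot F=D_1+D_2$, where*

$$D_1=\sum_{s,m}\sigma_m^2p_{sm}(q_{sm}-u_m)^2,\qquad D_2=\sum_{s,m}q_{sm}(\sigma_mp_{sm}-v_s)^2 .$$

*Hence $F_\infty=\lim F(t)=\sup F(t)$ exists and is lower semicontinuous in $(a,b)$. If $\mathcal M$ is finite, then $D_1,D_2\to0$.*

(iii) *If $a_{sm}>0$, then for all $t$,*

$$\sigma_m\int_0^t(q_{sm}-u_m)=\log\frac{p_{sm}(t)}{a_{sm}}\le\log\frac1{a_{sm}}. \tag{3}$$

**Proof.** The normalized exponentials in (2) are Lipschitz from the supremum norm to $\ell^1$, uniformly in the weights $a,b$. So (2) is a globally Lipschitz equation in $\ell^\infty\times\ell^\infty$. For entries of $x,y$ in $[0,t]$, these expressions are also $2e^t$-Lipschitz in the weights, in the $\ell^1$ norm. Gronwall's inequality gives (i).

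The formulas in (ii) and (iii) follow from (1). For finite $\mathcal M$, the bounds $\sum_s|\dot p_{sm}|\le1$ and $\sum_{s,m}|\dot q_{sm}|\le2$ show that $D_1$ and $D_2$ are Lipschitz in time. They are nonnegative and integrable, so they tend to zero. □

For finite games we also use the theorem of Losert and Akin [15]: *every solution of the replicator equation with a finite symmetric payoff matrix converges.* By Remark 1, it applies to (1) when $\mathcal S$ and $\mathcal M$ are both finite.

### 2.2. Initial states and frequencies of events

Let $\pi$ be a positive probability vector on $\mathcal M$, which describes how hearers guess. The hearers are *blank* if $b_{sm}=\pi_m$ for all $s,m$. In that case $F(0)$ equals the chance level $\sum_m\sigma_m\pi_m$, whatever the speakers do.

More generally, an initial state is *admissible* if

- all entries of $a$ and $b$ are positive,
- all but finitely many rows of $b$ equal $\pi$, and
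- $F(0)\ge\sum_m\sigma_m\pi_m$.

There is no Lebesgue measure on infinite matrices, so we define "almost every" as follows. A *randomized* matrix has the form $a_{sm}=\zeta_{sm}/\sum_r\zeta_{rm}$. The $\zeta_{sm}$ are independent nonnegative random variables, each of which has a density or is identically zero, and the denominators are almost surely positive and finite. The matrix is *positive* if no $\zeta_{sm}$ is identically zero. For example, take any positive summable sequence $w_s$ and let $\zeta_{sm}$ be uniform on $[w_s,(1+\varepsilon)w_s]$. All meanings then compete for the same signals on almost equal terms.

Suppose there are $M<\infty$ meanings. We call $\sigma$ *resonant* if it is a nonnegative combination of fewer than $M$ vectors with entries in $\{0,1\}$. Resonant vectors lie in a finite union of hyperplanes. A vector with two equal entries is resonant, and a vector with rationally independent entries is not. For $M=3$, resonance means that two frequencies are equal or that one is the sum of the other two.

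## 3. Reaching perfect communicability

### 3.1. The case of finitely many meanings

Throughout this subsection $2\le M<\infty$.

**Definition 1.** The population *settles* if

- $P(t)$ converges in $\ell^1$ to a matrix $P^*$ whose set $V$ of nonzero rows, the *vocabulary*, is finite;
- $q_{sm}(t)$ converges to some $q^*_{sm}$ for all $s\in V$ and all $m$; and
- $c_m=\lim u_m(t)$ is positive for every $m$.

**Theorem 3.1.** *Let $\mathcal S$ be infinite and let $\sigma$ be non-resonant.*

(i) *From every admissible initial state the population settles. Moreover, $c_m\ge\pi_m$ for all $m$, and $\int_0^\infty(F_\infty-F)\,dt<\infty$.*

(ii) *Fix $b$, and let $a$ be a positive randomized matrix. Almost surely, if $(a,b)$ is admissible then $F(t)\to1$. In particular, $F(t)\to1$ almost surely when the hearers are blank.*

To prove this we will show that

(a) the success rates converge;

(b) the total use of signals outside some finite set is finite;

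(c) the population settles;

(d) an imperfect limit has probability zero.

#### 3.1.1. An auxiliary matrix and the convergence of success rates

The monotonicity of $F$ does not prevent meanings from trading success with each other forever. The next lemma excludes this. For a vector $f$ on $\mathcal M$ and $A\subseteq\mathcal M$, write $f(A)=\sum_{m\in A}f_m$. Let $\mathbf 1_A$ be the indicator vector of $A$, and let $q_s$ be row $s$ of $Q$.

**Lemma 3.2.** *If $\sigma$ is non-resonant, then $u(t)$ converges from every initial state.*

**Proof.** Below, $C$ denotes constants that depend only on $\sigma$. Put $z_{sm}=\sigma_mp_{sm}$. For nonempty $A\subseteq\mathcal M$ define

$$\alpha_{sA}=\Big(\min_{m\in A}z_{sm}-\max_{k\notin A}z_{sk}\Big)_+,\qquad \alpha_A=\sum_s\alpha_{sA},$$

where an empty maximum is zero. The number $\alpha_{sA}$ is the length of the set of levels $h>0$ for which $\{m:z_{sm}>h\}=A$. Therefore

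$$z_{sm}=\sum_{A\ni m}\alpha_{sA},\qquad \sigma=\sum_A\alpha_A\mathbf 1_A. \tag{4}$$

Introduce the $M\times M$ matrix

$$\Gamma=\sum_A\alpha_A\mathbf 1_A\mathbf 1_A^{\mathrm T}.$$

The vectors $\mathbf 1_A$ with $\alpha_A>0$ span $\mathbf R^M$. Otherwise Carathéodory's theorem for cones, applied to (4), would make $\sigma$ resonant. So $\Gamma$ is positive definite for every nonnegative solution $(\alpha_A)$ of the second equation in (4). These solutions form a compact set. Hence the smallest eigenvalue of $\Gamma$ is at least some $\gamma=\gamma(\sigma)>0$.

Let $\hat u$ be the vector $f$ that minimizes $\sum_{s,A}\alpha_{sA}(q_s(A)-f(A))^2$. With $\rho_{sA}=q_s(A)-\hat u(A)$, it is determined by

$$\sum_{s,A}\alpha_{sA}\rho_{sA}\mathbf 1_A=0. \tag{5}$$

Put $g_s=\big(\sum_mz_{sm}(q_{sm}-u_m)^2\big)^{1/2}$, so that $\sum_sg_s^2\le CD_1$. By the orthogonality relation (5), the Cauchy–Schwarz inequality and (4),

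$$\gamma|\hat u-u|^2\le\sum_{s,A}\alpha_{sA}\big(\hat u(A)-u(A)\big)^2\le\sum_{s,A}\alpha_{sA}\big(q_s(A)-u(A)\big)^2\le M\sum_sg_s^2\le CD_1. \tag{6}$$

Thus $\hat u-u\to0$, and it suffices to show that $\hat u$ converges.

On a bounded time interval $[0,T]$ we have $p_{sm}\le e^Ta_{sm}$. So the functions $\alpha_{sA}$ and $\alpha_{sA}q_s(A)$ are Lipschitz there, with constants summable in $s$. It follows that $\hat u$ is locally Lipschitz and that (5) may be differentiated term by term for almost every $t$:

$$\Gamma\frac{d\hat u}{dt}=\sum_{s,A}\alpha_{sA}\,\dot q_s(A)\,\mathbf 1_A+\sum_{s,A}\dot\alpha_{sA}\,\rho_{sA}\,\mathbf 1_A. \tag{7}$$

Consider the first sum. By (1),

$$\dot q_s(A)=\sum_{m\in A,\;k\notin A}q_{sm}q_{sk}(z_{sm}-z_{sk}),$$

which is nonnegative whenever $\alpha_{sA}>0$. Using (4), we obtain

$$\sum_{s,A}\alpha_{sA}|\dot q_s(A)|=\sum_{s,m}z_{sm}\dot q_{sm}=D_2. \tag{8}$$

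Now consider the second sum. At almost every time with $\alpha_{sA}=0$ we have $\dot\alpha_{sA}=0$. Suppose $\alpha_{sA}>0$, and let $h=\min_{j\in A}z_{sj}$. Then, almost everywhere, $\dot\alpha_{sA}=\dot z_{sm}-\dot z_{sk}$ for indices with $z_{sk}<z_{sm}=h$; the term with $k$ is absent if $A=\mathcal M$. For $j=m,k$ we have $|\dot z_{sj}|\le z_{sj}|q_{sj}-u_j|\le\sqrt h\,g_s$. Thus $|\dot\alpha_{sA}|\le2\sqrt h\,g_s$. On the other hand, $h\le z_{sj}$ for all $j\in A$, so

$$\sqrt h\,|\rho_{sA}|\le\sum_{j\in A}\sqrt{z_{sj}}\,\big(|q_{sj}-u_j|+|u_j-\hat u_j|\big)\le\sqrt M\,g_s+\Big(\sum_jz_{sj}\Big)^{1/2}|u-\hat u|.$$

Multiply these bounds and sum over $s$ and $A$. Since $\sum_{s,j}z_{sj}=1$, the Cauchy–Schwarz inequality and (6) give

$$\sum_{s,A}|\dot\alpha_{sA}\rho_{sA}|\le CD_1. \tag{9}$$

By (7)–(9), $|d\hat u/dt|\le C\dot F$ almost everywhere. Since $F$ is bounded, $\hat u$ has finite total variation and converges. □

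#### 3.1.2. Rare signals and the absence of poverty

**Lemma 3.3.** *Under the assumptions of Theorem 3.1(i), there is a finite set $R$ of signals such that $\sum_{s\notin R}\sum_my_{sm}(\infty)<\infty$. Moreover, $c_m=\lim u_m\ge\pi_m$ for every $m$.*

**Proof.** First, $D_2(0)>0$. Otherwise $\sigma_ma_{sm}=v_s(0)$ for all $s,m$, and summing over $s$ would make all frequencies equal. Hence $\sum\sigma_mc_m>F(0)\ge\sum\sigma_m\pi_m$. So the set

$$B=\{m:c_m>\pi_m\}$$

is nonempty. Let $A$ be its complement.

We begin with the meanings in $B$. Choose $\varepsilon>0$ with $e^\varepsilon\pi_m<c_m$ for all $m\in B$. Then

$$C=\max_{m\in B}\int_0^\infty\exp\Big(\sigma_m\int_0^t(e^\varepsilon\pi_m-u_m)\Big)dt<\infty .$$

Put $\varepsilon_s=C\sum_ma_{sm}$, a summable sequence. Let $R$ consist of the finitely many signals for which $b_{s\cdot}\ne\pi$ or $\varepsilon_s\ge\varepsilon$.

Take $s\notin R$ and $m\in B$. By (2), $q_{sm}\le\pi_me^{y_{sm}}$. As long as $y_{sm}\le\varepsilon$, the identity in (3) therefore gives $y_{sm}\le Ca_{sm}\le\varepsilon_s<\varepsilon$. By continuity $y_{sm}$ never reaches $\varepsilon$, and

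$$y_{sm}(\infty)\le\varepsilon_s\qquad(s\notin R,\ m\in B). \tag{10}$$

Next suppose $A$ is nonempty, and take $s\notin R$. By (2) and (10),

$$\frac{q_s(A)}{q_s(B)}\ge\frac{e^{-\varepsilon_s}}{\pi(B)}\sum_{m\in A}\pi_me^{y_{sm}}. \tag{11}$$

Divide (3) by $\sigma_m$ and sum over $m\in A$. This shows that $\int_0^t(q_s(A)-u(A))$ is bounded above, so $\liminf q_s(A)\le c(A)\le\pi(A)$. Thus the left side of (11) has lower limit at most $\pi(A)/\pi(B)$. The right side is nondecreasing, so it never exceeds that value. Since $e^y\ge1+y$, we get

$$\sum_{m\in A}\pi_my_{sm}(\infty)\le e^{\varepsilon_s}-1. \tag{12}$$

The bounds (10) and (12) are summable in $s$, which proves the first assertion.

For $s\notin R$ the limit $q_{sm}(\infty)$ now exists, and (3) gives $c_m\ge q_{sm}(\infty)$. There are infinitely many signals, so we may let $s\to\infty$. Then $y_{s\cdot}(\infty)\to0$ and $q_{sm}(\infty)\to\pi_m$. □

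#### 3.1.3. Convergence of the language

**Lemma 3.4.** *Under the assumptions of Theorem 3.1(i), the population settles and $F_\infty-F$ is integrable.*

**Proof.** The function $\sum_{s\notin R}\sum_m\sigma_mp_{sm}$ is Lipschitz in time, and it is integrable by Lemma 3.3. Hence it tends to zero. Choose $t_n\to\infty$ along which the entries $p_{sm},q_{sm},v_s$ with $s\in R$ converge to limits $p^*_{sm},q^*_{sm},v^*_s$. Put $p^*_{sm}=0$ for $s\notin R$. The columns of $P^*$ sum to one, and $\sum_{s\in R}v^*_s=F_\infty$. Since $D_2\to0$,

$$q^*_{sm}(\sigma_mp^*_{sm}-v^*_s)=0\qquad(s\in R). \tag{13}$$

Let $K=\sum_{s,m}p^*_{sm}\log(p^*_{sm}/p_{sm})$. This is a sum of relative entropies. It is nonnegative, and it controls $\|P-P^*\|_1$ by Pinsker's inequality. By (1),

$$\dot K=F-\sum_{s,m}\sigma_mp^*_{sm}q_{sm}=-(F_\infty-F)+\sum_{s\in R}\sum_m(v^*_s-\sigma_mp^*_{sm})\,q_{sm}.$$

Let $I$ be the set of pairs $(s,m)$ with $s\in R$ and $\sigma_mp^*_{sm}<v^*_s$. For each $s\in R$ choose $k(s)$ with $q^*_{s\,k(s)}>0$, and put

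$$Z=\sum_{(s,m)\in I}\frac{q_{sm}}{q_{s\,k(s)}}.$$

Then $\dot K\le-(F_\infty-F)+Z$. The term of $Z$ indexed by $(s,m)$ has logarithmic derivative $\sigma_mp_{sm}-\sigma_{k(s)}p_{s\,k(s)}$, which is negative at $P^*$ by (13). So there are $\delta,\kappa>0$ such that $\dot Z\le-\kappa Z$ whenever $K\le\delta$. At such times,

$$\frac{d}{dt}\big(K+Z/\kappa\big)\le-(F_\infty-F)\le0. \tag{14}$$

By (13), $q^*_{sm}=0$ on $I$, so $K+Z/\kappa\to0$ along $t_n$. Once this quantity is below $\delta$, (14) keeps it there. It therefore decreases to zero. This proves that $P\to P^*$ and that $F_\infty-F$ is integrable.

Finally, let $s$ be in the vocabulary. If $p^*_{sm}>0$, then $D_1\to0$ gives $q_{sm}\to c_m>0$. In particular $\liminf v_s>0$. If $p^*_{sm}=0$, then $D_2\to0$ gives $q_{sm}\to0$. □

#### 3.1.4. The instability of ambiguous limits

The next two lemmas allow finite $\mathcal S$ and resonant $\sigma$. Call an entry $(s,m)$ of a limit *contested* if $0<p^*_{sm}<1$ and $0<q^*_{sm}<1$.

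**Lemma 3.5.** *Suppose the population settles, and let $s\in V$. Then $p^*_{sm}>0$ if and only if $q^*_{sm}>0$, and in that case $q^*_{sm}=c_m$ and $\sigma_mp^*_{sm}=v^*_s$. If $F_\infty<1$, then $F_\infty\le1-\min_m\sigma_m$. If in addition the frequencies are distinct, there is a contested entry.*

**Proof.** Since $D_1\to0$, the inequality $p^*_{sm}>0$ implies $q^*_{sm}=c_m>0$. Hence $v^*_s>0$ on $V$. Since $D_2\to0$, the inequality $q^*_{sm}>0$ implies $\sigma_mp^*_{sm}=v^*_s>0$.

If $F_\infty<1$, choose $m$ with $c_m<1$ and $s$ with $p^*_{sm}>0$. Some $k\ne m$ has $q^*_{sk}>0$. Then $c_m+c_k\le1$, which gives the bound on $F_\infty$. Also $\sigma_mp^*_{sm}=\sigma_kp^*_{sk}$. If $\sigma_m\neq\sigma_k$, the more frequent of the two meanings has a contested entry in row $s$. □

**Lemma 3.6.** *Fix $b$, and let $a$ be any randomized matrix. The probability that the population settles on a limit with a contested entry is zero.*

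The proof is given in Appendix A.

#### 3.1.5. Proof of Theorem 3.1

**Proof.** Part (i) follows from Lemmas 3.2–3.4. Non-resonant frequencies are distinct, so by Lemma 3.5 an admissible state with $F_\infty<1$ leads to a contested entry. By Lemma 3.6 this has probability zero. □

**Example 3.7.** Let $\sigma=(0.4,\,0.35,\,0.25)$, which is non-resonant, and let $\pi$ be uniform. On three signals put

$$P^*=\begin{pmatrix}5/8&5/7&0\\3/8&0&3/5\\0&2/7&2/5\end{pmatrix},\qquad Q^*=\begin{pmatrix}1/2&1/2&0\\1/2&0&1/2\\0&1/2&1/2\end{pmatrix},$$

and leave all other signals unused and blank. This is an equilibrium with $F=1/2$. A speaker who tries an unused signal succeeds with probability only $1/3$. So spare signals do not remove this equilibrium, and it is step (d) that excludes it.

**Remark 3.8.** When $F_\infty=1$, both $P^*$ and the rows of $Q^*$ in $V$ are the conditional distributions of the single measure $\mu^*(s,m)=\sigma_mp^*_{sm}$. The limit is therefore a self-consistent language in the sense of [13]. It expresses every meaning, it has no homonyms, and any synonyms are isolated.

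### 3.2. Infinitely many meanings

We now take $\mathcal S=\mathcal M=\{1,2,\dots\}$. In this setting $F\to1$ says that every one of the infinitely many success rates tends to 1.

#### 3.2.1. Blank hearers

**Theorem 3.9.** *Suppose that $(\sigma_1,\dots,\sigma_n)$ is non-resonant for every $n\ge2$. Let $a$ be a positive randomized matrix, and let every row of $b$ equal $\pi$. The set of $\pi$ for which $F(t)\to1$ almost surely is a dense $G_\delta$ in the space of probability vectors with the $\ell^1$ metric.*

**Proof.** Let $\Phi(\pi)=\mathbf E F_\infty=\sup_t\mathbf EF(t)$. By Lemma 2.1 and bounded convergence, $\Phi$ is lower semicontinuous.

Suppose $\pi$ has support exactly $\{1,\dots,n\}$, with $n\ge2$. Then $q_{sm}=0$ for $m>n$ at all times, and the first $n$ columns of $P$ and $Q$ evolve as in the game with $n$ meanings. Theorem 3.1 gives $\Phi(\pi)=\sigma_1+\dots+\sigma_n$. For every $n_0$, such vectors with $n\ge n_0$ are dense. So each set $\{\Phi>1-1/j\}$ is open and dense. Their intersection is $\{\Phi=1\}$, and it is dense by Baire's theorem. □

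The hypothesis holds for Zipf frequencies $\sigma_m\propto m^{-\beta}$ for all but countably many $\beta>1$. Indeed, a nontrivial integer combination of $1^{-\beta},\dots,n^{-\beta}$ has only finitely many real zeros.

#### 3.2.2. Arbitrary frequencies

A simple count excludes poverty for every $\sigma$ and every positive $\pi$, provided rare signals are not too rare.

**Theorem 3.10.** *Fix $m$ and $\beta>0$. Suppose that $a_{sm}>0$ for all $s$, that $\log(1/a_{sm})=o(s)$, and that $\{s:b_{sm}\ge\beta\}$ has positive lower density. Then $\liminf_{t\to\infty}t^{-1}\int_0^tu_m\ge\beta$.*

**Proof.** There is $d>0$ such that, for each fixed $L$ and all large $t$, at least $dLt$ signals $s\le Lt$ satisfy $b_{sm}\ge\beta$. The total use of all signals by time $t$ is $t$. So one of these signals has $\sum_ky_{sk}(t)\le1/(dL)$. By (2), $q_{sm}\ge\beta e^{-1/(dL)}$ throughout $[0,t]$. Now (3) gives $\int_0^tu_m\ge t\beta e^{-1/(dL)}-o(t)$. Let $L\to\infty$. □

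The condition on $a$ holds if signals are the strings over a finite alphabet of at least two letters, listed by length, and their probabilities decay at most exponentially in the length. Suppose it holds for every $m$. For blank hearers we may take $\beta=\pi_m$, so no meaning is lost on time average.

If instead the rows of $b$ are drawn independently from one distribution of full support, then almost surely every $\beta<1$ is allowed. Hence $F\to1$ almost surely, for every $\sigma$. This case is much easier than the blank one, because nearly correct interpretations are present from the start.

## 4. An exact criterion for evolution

Give the space of speaker matrices $a$ the complete metric $\sum_m\sigma_m\|a_{\cdot m}-a'_{\cdot m}\|_1$.

**Theorem 4.1.** *Let $\mathcal M$ be finite or countably infinite, with at least three elements. Let the hearers be blank, with any positive $\pi$.*

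(i) *If $\mathcal S$ is infinite and the frequencies $\sigma_m$ are pairwise distinct, the set of $a$ for which $F(t)\to1$ is a dense $G_\delta$.*

(ii) *Otherwise, $F_\infty<1$ on a nonempty open set of $a$.*

We first describe the two ways in which selection fails.

### 4.1. Finite repertoires

**Lemma 4.2.** *Let there be $N<\infty$ signals and finitely many meanings, with $\sigma_1>\sigma_m$ for $m\ge2$. For blank hearers and every $a$ sufficiently close to the uniform matrix, $u_m\to0$ for all $m\ge2$.*

**Proof.** Choose $\delta,\kappa>0$ so that the inequalities $|\log(Np_{sm})|\le\delta$, for all $s,m$, imply $\sigma_1p_{s1}-\sigma_mp_{sm}\ge\kappa$ for all $s$ and all $m\ge2$. Put $Z=\max_s(1-q_{s1})/q_{s1}$. While these inequalities hold, $Z$ decays exponentially at rate at least $\kappa$. Also $|q_{sm}-u_m|\le Z$, so from time $T$ onward each $\log p_{sm}$ changes by at most $Z(T)/\kappa$.

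Suppose that at some time $T$ we have $|\log(Np_{sm})|<\delta/2$ for all $s,m$, and $Z<\kappa\delta/2$. Then the inequalities hold forever, and $Z\to0$. From the uniform matrix, $p_{sm}\equiv1/N$ and $y_{sm}=\sigma_mt/N$, so such a time exists. By continuous dependence, the same time works for nearby $a$. □

### 4.2. Equally frequent meanings

**Lemma 4.3.** *Let there be at least three meanings and at least two signals, and suppose $\sigma_i=\sigma_j=g$ for some $i\ne j$. For blank hearers, $F_\infty\le1-g$ on a nonempty open set of $a$.*

**Proof.** Consider the open set defined by $a_{1i},a_{1j}>1-\varepsilon$ and $\sum_{k\ne i,j}\sigma_ka_{1k}<\varepsilon$. Since $\pi_i+\pi_j<1$, we can fix $\delta,\kappa>0$ with

$$\frac{e^{-\delta}\pi_m}{\pi_i+\pi_j}-e^\delta\pi_m\ge\kappa\qquad(m=i,j).$$

For small $\varepsilon$, take the maximal initial time interval on which

$$p_{1i},p_{1j}\ge\tfrac12,\qquad \sup_{k\ne i,j}\sigma_kp_{1k}\le\tfrac g4,\qquad\int_0^t(2-p_{1i}-p_{1j})\le\delta. \tag{15}$$

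On this interval, (2) gives $\sum_{k\ne i,j}q_{1k}\le f(t)$, where $f(t)=e^{-gt/4}/\pi_i$. Also $|y_{1i}-y_{1j}|\le\delta$, and $y_{si},y_{sj}\le\delta$ for $s\ne1$. Hence

$$q_{1m}-q_{sm}\ge\kappa-f(t)\qquad(m=i,j;\ s\ne1).$$

The function $f$ is integrable. So (2) yields a constant $C$, independent of $\varepsilon$, such that

$$1-p_{1m}\le C\varepsilon e^{-g\kappa t}\quad(m=i,j),\qquad\sigma_kp_{1k}\le C\varepsilon\quad(k\ne i,j).$$

For small $\varepsilon$ these bounds strictly improve (15), so the interval is $[0,\infty)$. Thus $p_{1i},p_{1j}\to1$, and $\limsup(u_i+u_j)\le1$. □

A single tie therefore sustains a homonym, even when $\sigma$ is not uniform and signals are unlimited.

### 4.3. Proof of Theorem 4.1

**Proof.** (ii) Suppose there are $N<\infty$ signals and more than $N$ meanings. Then $\sum_mu_m\le N$, so $F_\infty<1$ for every $a$. In the remaining cases, apply Lemma 4.3 if two frequencies are equal and Lemma 4.2 if they are all distinct.

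(i) By Lemma 2.1, the set $O_\varepsilon=\{a:F_\infty>1-\varepsilon\}$ is open. By Baire's theorem it suffices to prove that it is dense.

Choose $n$ so large that $\sum_{m>n}\sigma_m$ is less than $\varepsilon$ and small compared with the desired accuracy. If $\mathcal M$ is finite, take $n=M$. Any given matrix can then be approximated by a matrix $a$ with the following properties:

- the first $n$ columns have finite support;
- each $m\le n$ gives a small positive weight to a signal $s_m$ that no other meaning uses;
- all columns $m>n$ are concentrated on one further signal, which the first $n$ meanings do not use.

By (2), the first $n$ columns of $P$ evolve exactly as in a finite game. In that game the meanings $m>n$, if there are any, are replaced by one meaning with frequency $\sigma_{n+1}$ and guessing probability $\sum_{m>n}\pi_m$, confined to the further signal. The frequencies in this game are distinct, and its solution converges by [15].

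Each meaning of the finite game has a signal that it alone uses. The probability that this signal is correctly interpreted is positive and nondecreasing. By (3), all limiting success rates are positive, so the population settles.

The same holds if we multiply the nonzero entries of $a$ by independent factors, uniform on $[1,1+\delta]$, and renormalize. By Lemmas 3.5 and 3.6, almost surely $u_m\to1$ for all $m\le n$. In the original game this gives $F_\infty\ge\sum_{m\le n}\sigma_m>1-\varepsilon$. As $\delta$ is arbitrary, $O_\varepsilon$ is dense. □

Large finite repertoires also succeed if their signal frequencies are truncations of a summable sequence. This should be compared with the uniform frequencies of Lemma 4.2.

**Corollary 4.4.** *In Theorem 3.1(ii), with blank hearers, keep only the first $N$ signals and renormalize $a$. Almost surely, $F(t)\to1$ for all sufficiently large $N$.*

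**Proof.** The truncated matrices converge to $a$. By lower semicontinuity, almost surely $F_\infty>1-\min_m\sigma_m$ for all large $N$. The finite system converges by [15], and this inequality makes every $c_m$ positive. Lemma 3.5 then gives $F_\infty=1$. □

## 5. Conclusions

We have followed selection for mutual intelligibility in languages with countably many signals and meanings. The familiar failures of selection have two causes. A finite repertoire can be exhausted by frequent meanings, and equally frequent meanings can share a signal forever. When neither cause is present, a generic population with blank hearers approaches perfect communication.

For finitely many meanings with non-resonant frequencies, this happens with probability one. The limit has a finite vocabulary, and its production and comprehension come from one measure, although neither property was imposed.

Some cases remain open. For distinct but resonant frequencies, and for infinitely many meanings with a prescribed $\pi$, we have shown that success from blank hearers is generic only in the topological sense. We have assumed noiseless transmission and initially independent traits, and we have not bounded the time needed to reach a given intelligibility.

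## Appendix A. Contested limits have probability zero

Here we prove Lemma 3.6. Write $\zeta_{sm}=w_{sm}e^{\sigma_m\theta_{sm}}$, where $w_{sm}\in\{0,1\}$ and the $\theta_{sm}$ are independent with densities. Where $w_{sm}=0$, we let $\theta_{sm}$ be an auxiliary Gaussian variable. We use (2) with $w$ in place of $a$, and with $x(0)=\theta$, $y(0)=0$.

### A.1. The linearized equations

Let $\mathcal H=\ell^2(\mathcal S\times\mathcal M)$. The linearization of (2) for a perturbation $d=(X,Y)\in\mathcal H\times\mathcal H$ is

$$\dot d=Ld,\qquad L(X,Y)=(HY,\,GX). \tag{A.1}$$

Here $G$ has one block $\sigma_m^2(\operatorname{diag}p_{\cdot m}-p_{\cdot m}p_{\cdot m}^{\mathrm T})$ for each meaning, and $H$ has one block $\operatorname{diag}q_s-q_sq_s^{\mathrm T}$ for each signal. Both are symmetric and positive semidefinite, with norm at most 1. Each block depends continuously on the corresponding probability vector in $\ell^1$, uniformly over blocks.

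Let $e$ be finitely supported, and let $\Delta_h(t)$ be the difference between the solutions $(x,y)$ started from $\theta+he$ and from $\theta$. Since $y$ is summable for both solutions, so are the differences in $Q$ and in $x$. Thus $\Delta_h\in\mathcal H\times\mathcal H$. It satisfies

$$\dot\Delta_h=\bar L\Delta_h,$$

where $\bar L$, with blocks $\bar G,\bar H$, is the average of $L$ over the segment joining the two solutions. By Gronwall's inequality, $\Delta_h(T)/h\to d(T)$ as $h\to0$, where $d$ solves (A.1) with $d(0)=(e,0)$.

Fix $\theta$ for which the population settles on a limit with vocabulary $V$ and a contested entry. Split $\mathcal H=\mathcal H_0\oplus\mathcal H_1$, where $\mathcal H_0$ is spanned by the finitely many coordinates in $V\times\mathcal M$. Define $G^*$ and $H^*$ on $\mathcal H_0$ from the limit, and let both vanish on $\mathcal H_1$. Let $L^*$ be the corresponding operator in (A.1).

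An entry of $G^*$ can be nonzero only within one meaning, and an entry of $H^*$ only within one signal. Hence

$$\operatorname{tr}(H^*G^*)=\sum_{s\in V}\sum_m\sigma_m^2\,p^*_{sm}(1-p^*_{sm})\,q^*_{sm}(1-q^*_{sm})>0.$$

The eigenvalues of a product of two positive semidefinite matrices are real and nonnegative. Let $\lambda^2>0$ be the largest eigenvalue of $H^*G^*$, with $\lambda>0$. Let $\xi$ be an eigenvector, and put $\eta=G^*\xi/\lambda$. Then $H^*\eta=\lambda\xi$ and $\langle\xi,\eta\rangle>0$. Normalize so that $\langle\xi,\eta\rangle=1$.

Since $(L^*)^2=H^*G^*\oplus G^*H^*$, the spectrum of $L^*$ is real, and its largest point is $\lambda$. Let $\Pi$ be the spectral projection for $\lambda$. The functional

$$\ell(X,Y)=\langle\eta,X\rangle+\langle\xi,Y\rangle$$

satisfies $\ell L^*=\lambda\ell$, and therefore $\ell=\ell\Pi$.

### A.2. Perturbing only the speakers

**Lemma A.1.** *There is a constant $C_0$ with the following property. For every $T$ there is a finitely supported rational vector $e$ such that the solution of (A.1) with $d(0)=(e,0)$ satisfies $\ell(d(T))>1/2$ and $\|d(T)\|<C_0$.*

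**Proof.** Put $W=\eta\eta^{\mathrm T}+I-\xi\xi^{\mathrm T}/\|\xi\|^2$. This operator is positive definite on $\mathcal H_0$ and equals the identity on $\mathcal H_1$. It satisfies $W\xi=\eta$. For $e\in\mathcal H$, let $d=(X,Y)$ start from $(e,0)$, and define

$$\Lambda_te=WX(t)+Y(t).$$

The quantity $\langle X,Y\rangle$ is zero initially, and its derivative is $\langle HY,Y\rangle+\langle X,GX\rangle\ge0$. So, for some $c>0$ depending only on $W$,

$$\langle\Lambda_te,W^{-1}\Lambda_te\rangle\ge\langle X,WX\rangle+\langle Y,W^{-1}Y\rangle\ge c\|d(t)\|^2\ge c\exp(-2t)\|e\|^2. \tag{A.2}$$

The operators $\Lambda_t$, $0\le t\le T$, are therefore uniformly bounded below. They are norm continuous in $t$, and $\Lambda_0=W$ is invertible. Whenever one of them is invertible, (A.2) bounds its inverse, and a Neumann series extends invertibility by a time step of fixed length. Hence $\Lambda_T$ is invertible. (This is the method of continuity [4].)

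Solve $\Lambda_Te=\eta$. Then $\ell(d(T))=\langle\xi,\Lambda_Te\rangle=1$. By (A.2), $c\|d(T)\|^2\le\langle\eta,W^{-1}\eta\rangle=1$. Take $C_0=2/\sqrt c$, and approximate $e$ by a finitely supported rational vector. □

### A.3. Escape from the limit

Call a set of states a *box* if it has the form

$$\{(P,Q):\ \|P-P^\circ\|_1\le r,\ \ |q_{sm}-q^\circ_{sm}|\le r\text{ for all }s\in R,\ m\in\mathcal M\},$$

where $R$ is finite, $P^\circ$ is finitely supported, and all the numbers are rational. There are countably many boxes. For a box $U$ and an integer $T$, let $\Theta(U,T)$ be the Borel set of $\theta$ whose solution stays in $U$ for all $t\ge T$.

**Lemma A.2.** *For the fixed $\theta$ there are a box $U$, an integer $T$ and a finitely supported rational $e\ne0$ such that $\theta\in\Theta(U,T)$, but $\theta+he\notin\Theta(U,T)$ for all sufficiently small $h\ne0$.*

**Proof.** For $0<\varepsilon\le1$ use the norm

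$$\|(X,Y)\|_\varepsilon^2=\|X_0\|^2+\varepsilon^2\|X_1\|^2+\|Y\|^2,$$

where subscripts refer to $\mathcal H_0\oplus\mathcal H_1$. The weight is needed because we have no control of $Q$ outside $V$. Define the cone

$$\mathcal C=\{d:\ \|\Pi d\|\ge\kappa\|(I-\Pi)d\|_\varepsilon\},\qquad \kappa=\big(4C_0\|\ell\|\,\|I-\Pi\|\big)^{-1}.$$

Since $\ell=\ell\Pi$, every vector $d(T)$ supplied by Lemma A.1 lies in the interior of $\mathcal C$, for all $T$ and $\varepsilon$.

Choose $0<\lambda_1<\lambda_2<\lambda_3<\lambda$, with $\lambda_1$ larger than every eigenvalue of $L^*$ other than $\lambda$. Fix $\tau$ so large that, for all $d$,

$$\|\exp(\tau L^*)\Pi d\|\ge\exp(\lambda_3\tau)\|\Pi d\|,\qquad\|\exp(\tau L^*)(I-\Pi)d\|_\varepsilon\le\exp(\lambda_1\tau)\|(I-\Pi)d\|_\varepsilon .$$

Both $L^*$ and $\Pi$ act within $\mathcal H_0\times\mathcal H_0$ and vanish on its orthogonal complement. So $\tau$, and the operator norms of $L^*$, $\Pi$ and $I-\Pi$, do not depend on $\varepsilon$.

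On $\mathcal C$ we have $\|d\|_\varepsilon\le(1+1/\kappa)\|\Pi d\|$. By Gronwall's inequality there is therefore $\omega\in(0,1)$, independent of $\varepsilon$, with the following property. If $\|\bar L-L^*\|_\varepsilon\le\omega$ on a time interval of length $\tau$, then the solution operator $\Psi$ over that interval satisfies

$$\|\Pi\Psi d\|\ge\exp(\lambda_2\tau)\|\Pi d\|\ge\kappa\|(I-\Pi)\Psi d\|_\varepsilon\qquad(d\in\mathcal C). \tag{A.3}$$

In particular, $\Psi$ maps $\mathcal C$ into itself.

The operator $\bar H$ preserves $\mathcal H_0$ and $\mathcal H_1$, so

$$\|\bar L-L^*\|_\varepsilon\le\big\|(\bar H-H^*)|_{\mathcal H_0}\big\|+\varepsilon+\varepsilon^{-1}\|\bar G-G^*\|. \tag{A.4}$$

Set $\varepsilon=\omega/3$. Along a segment in the coordinates $(x,y)$, each probability vector is a normalized weighted geometric mean of its two endpoint values. Before normalization, each entry lies between its endpoint values. Thus, if both endpoints are close to the limit in $P$ and in the rows $q_s$, $s\in V$, so is the whole segment. We can therefore choose a box $U$, with $R=V$ and with the limit in its interior, such that (A.4) is at most $\omega$ whenever both solutions are in $U$.

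Choose $T$ with $\theta\in\Theta(U,T)$, and take $e$ from Lemma A.1. For small $h\ne0$, the vector $\Delta_h(T)$ lies in $\mathcal C$, and $\Pi\Delta_h(T)\ne0$. If $\theta+he\in\Theta(U,T)$, then (A.3) makes $\|\Pi\Delta_h(T+n\tau)\|$ grow geometrically in $n$. But $\Pi\Delta_h$ depends linearly on finitely many coordinates, and by (2) each of these grows at most linearly in time. This is a contradiction. □

### A.4. Proof of Lemma 3.6

**Proof.** For each triple $(U,T,e)$, let $\mathcal N(U,T,e)$ consist of those $\theta\in\Theta(U,T)$ for which, for some integer $n\ge1$, the set

$$\{h:\ |h|<1/n,\ \theta+he\in\Theta(U,T)\}$$

has Lebesgue measure zero. The set $\mathcal N(U,T,e)$ is Borel by Fubini's theorem. Its intersection with any line of direction $e$ is null near each of its points, and hence is null.

Condition on the coordinates of $\theta$ outside the support of $e$. The remaining finitely many coordinates have a joint density. By Fubini's theorem again, $\mathcal N(U,T,e)$ has probability zero. By Lemma A.2, every $\theta$ for which the population settles with a contested entry lies in one of these countably many sets. □

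## References

[1] J.M. Alexander, B. Skyrms, S.L. Zabell, Inventing new signals, Dyn. Games Appl. 2 (2012) 129–145.

[2] B.G. Anderson, J. Li, S. Sojoudi, M. Arcak, Evolutionary games on infinite strategy sets: Convergence to Nash equilibria via dissipativity, arXiv:2312.08286.

[3] M.J. Fox, B. Touri, J.S. Shamma, Dynamics in atomic signaling games, arXiv:1312.5983.

[4] D. Gilbarg, N.S. Trudinger, Elliptic Partial Differential Equations of Second Order, second ed., Springer, Berlin, 1983, Section 5.2.

[5] D. Hirota, Payoff-based certificates for convergence to pure Nash equilibria under replicator dynamics, arXiv:2611.20407.

[6] J. Hofbauer, Evolutionary dynamics for bimatrix games: A Hamiltonian system?, J. Math. Biol. 34 (1996) 675–688.

[7] J. Hofbauer, S.M. Huttegger, Feasibility of communication in binary signaling games, J. Theor. Biol. 254 (2008) 843–849.

[8] Y. Hu, B. Skyrms, P. Tarrès, Reinforcement learning in signaling game, arXiv:1103.5818.

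[9] J.R. Hurford, Biological evolution of the Saussurean sign as a component of the language acquisition device, Lingua 77 (1989) 187–222.

[10] S.M. Huttegger, Evolution and the explanation of meaning, Philos. Sci. 74 (2007) 1–27.

[11] S.M. Huttegger, B. Skyrms, R. Smead, K.J.S. Zollman, Evolutionary dynamics of Lewis signaling games: Signaling systems vs. partial pooling, Synthese 172 (2010) 177–191.

[12] R. Kleinberg, G. Piliouras, É. Tardos, Multiplicative updates outperform generic no-regret learning in congestion games, in: Proc. 41st ACM STOC, 2009, pp. 533–542.

[13] N. Komarova, P. Niyogi, Optimizing the mutual intelligibility of linguistic agents in a shared world, Artificial Intelligence 154 (2004) 1–42.

[14] D. Lewis, Convention: A Philosophical Study, Harvard University Press, Cambridge, MA, 1969.

[15] V. Losert, E. Akin, Dynamics of games and genes: Discrete versus continuous time, J. Math. Biol. 17 (1983) 241–251.

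[16] C. Pawlowitsch, Finite populations choose an optimal language, J. Theor. Biol. 249 (2007) 606–616.

[17] C. Pawlowitsch, Why evolution does not always lead to an optimal signaling system, Games Econ. Behav. 63 (2008) 203–226.

[18] A.J. Robson, Efficiency in evolutionary games: Darwin, Nash and the secret handshake, J. Theor. Biol. 144 (1990) 379–396.

[19] R. Sahitaj, A. Tsikiridis, M. Bichler, On the convergence of first-order methods in signaling games, arXiv:2611.10619.

[20] K.H. Schlag, Cheap talk and evolutionary dynamics, Discussion Paper B-242, University of Bonn, 1993.

[21] P.E. Trapa, M.A. Nowak, Nash equilibria for an evolutionary language game, J. Math. Biol. 41 (2000) 172–188.

[22] M. Wojtkowski, Invariant families of cones and Lyapunov exponents, Ergodic Theory Dynam. Systems 5 (1985) 145–161.
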